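# Not All Users Get the Same Dimensions: A Square-Root Law for Contrastive Learning with Individualized Temperatures above $d^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

User-aware contrastive learning gives each user a separate temperature, with the aim of making user embeddings more equal. With one shared temperature, the contrastive loss is known to favor the uniform distribution on the sphere. This paper asks which geometry it favors when temperatures differ. We study $n$ free unit embeddings in $\mathbb R^d$ with prescribed temperatures in $[\tau,R\tau]$, where $\tau\le1$ and $R$ is fixed. When $\tau\gg d^{-1/2}$ and $n\gg d/\tau$, we determine the optimal loss to leading order and prove that every near-optimal configuration sorts users by temperature. On average, the embeddings are approximate eigenvectors of one symmetric matrix whose eigenvalues are the temperatures. Groups with separated temperatures therefore occupy nearly orthogonal subspaces, and each user's share of the dimensions is proportional to $\tau_i^{-1/2}$. The scale $d^{-1/2}$ is sharp when there are enough users. If $d^{-1}\ll\tau\ll d^{-1/2}$ and $n\ge e^{2/\tau}$, the optimal loss has a different leading term, and every bounded quadratic probe of a near-optimal configuration is nearly constant across users. Finally, for the unmasked population loss in any dimension $d\ge2$, no reweighting of anchors or negatives makes it optimal for groups with unequal temperatures to share one distribution.

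## CCS CONCEPTS

• **Information systems → Recommender systems**; • **Theory of computation → Machine learning theory**.

## KEYWORDS

Contrastive learning, Individualized temperature, Embedding geometry

## 1 INTRODUCTION

Recommender systems represent all users in one embedding space, so that what is learned from one user can benefit another. Since users differ greatly in activity, several methods adapt the training loss to the individual. UCLR [1], a method for cross-domain recommendation, contrasts every user with the other users at a personal temperature $\tau_i$. Inactive users are meant to receive low temperatures and active users high ones. The intended outcome is a more equal set of embeddings.

The geometry behind this intention is well understood when the temperature is shared. The population loss is then minimized by the uniform distribution on the sphere, whatever the temperature [4]. As every temperature prefers the same distribution, one might expect a mixture of temperatures to prefer it too. However, a user's temperature acts only when that user is the anchor. Two users thus measure their mutual similarity with different kernels, and the symmetry behind the uniformity theorem is lost.

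This leads to the question of this paper: "*When every user has a separate temperature, do the users still share one embedding space?*" We show that, for free embeddings in high dimension, the answer depends on how the temperatures compare with $d^{-1/2}$. Above this scale, the loss divides the space among the temperatures according to an explicit rule. Below it, down to the scale $d^{-1}$, this division disappears.

Our contributions are as follows. The first two concern temperatures in $[\tau,R\tau]$ with $\tau\le 1$ and $R$ fixed.

- **A square-root law.** For $\tau\gg d^{-1/2}$ and $n\gg d/\tau$, we find the optimal loss and the second-order structure of all near-optimal embeddings. Users separate into nearly orthogonal subspaces, with dimension shares proportional to $\tau_i^{-1/2}$. The result covers arbitrary temperature profiles in this range and UCLR's row masking, averaged as in Section 3.1.
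- **A matching threshold.** For $d^{-1}\ll\tau\ll d^{-1/2}$ and $n\ge e^{2/\tau}$, we again find the optimal loss. Here no bounded quadratic probe distinguishes the users of a near-optimal configuration.
- **An obstruction in every dimension.** For the unmasked population loss with finitely many groups and $d\ge2$, unequal temperatures make the common uniform distribution unstable under every positive weighting of anchors and negatives.

## 2 RELATED WORK

This section reviews the two lines of work closest to ours.

### 2.1 Individualized Temperatures

Adap-$\tau$ [3] uses user-wise temperatures in collaborative filtering. Qiu et al. [2] derive per-sample temperatures from distributionally robust optimization, building on the global contrastive objective of Yuan et al. [5]. UCLR [1] carries this idea to user–user contrast with a masked autoencoder. The guarantees in [1, 2] concern convergence to stationary points and leave the shape of the solutions open. Peng et al. [9] study class-dependent angular scales that arise from a shared temperature in probabilistic contrastive learning, which is a different mechanism.

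### 2.2 Geometry of Contrastive Minimizers

Wang and Isola [4] identify the uniform distribution as the population optimum. For at most $d+1$ points, the optimum is a regular simplex [6, 7]. Vock et al. [8] characterize optima under weighted positive pairs. Zhao et al. [10] expand the loss around the uniform distribution in spherical harmonics, and the proof of our Theorem 3 is a multi-group version of such an expansion. All these results use one temperature. To our knowledge, optimal embeddings under anchor-dependent temperatures have not been characterized before.

Our proofs draw on several known ideas. The relation between contrastive losses and second moments is studied in [11]. The bound $\|S\|_F^2\ge(\operatorname{tr}S)^2/d$ underlies the Welch bound and the frame potential [12, 13]. Frame-potential minimizers with prescribed norms can also split orthogonally, but only to isolate fewer than $d$ unusually long vectors [14]. Our split involves arbitrarily many unit vectors and comes from pair weights that are not of product form. Bounding an energy from below by a positive definite kernel is the linear programming method of [15, 16]. Lemma 2 provides such a minorant for two temperatures at once.

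## 3 METHODOLOGY

We first formulate the objective and explain where the square-root law comes from. We then state the three theorems. All proofs are in Appendix A.

### 3.1 Problem Formulation

There are $n$ users. User $i$ has a normalized latent embedding $x_i\in\mathbb S^{d-1}$ and a temperature
$$\tau_i\in[\tau,R\tau],\qquad 0<\tau\le1,\quad R\ge1 .$$
We write $\beta=1/\tau$, $\beta_i=1/\tau_i$, $\theta_i=\tau_i/\tau\in[1,R]$ and $t_{ik}=\langle x_i,x_k\rangle$. The symbol $\operatorname{Av}$ denotes a uniform average over the indicated indices.

UCLR compares each embedding with a second stream, in which a fraction $\rho\in[0,1)$ of the input rows is set to zero. The two streams share weights. Hence an unmasked user has the same code in both, and all masked users have one common code, with direction $c\in\mathbb S^{d-1}$. We average the masks of the negatives inside the logarithm, as global contrastive objectives do with augmentations [5], and the mask of the anchor outside it. Up to an additive constant, the objective [1, Eq. (9)] becomes
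$$
\mathcal L(X,c)=\operatorname{Av}_i\Big[\tau_i\log\big((1-\rho)Z_i+\rho e^{\beta_i\langle x_i,c\rangle}\big)-\rho\langle x_i,c\rangle\Big],
\qquad Z_i=\operatorname{Av}_{k\ne i}e^{\beta_it_{ik}} .
\tag{1}
$$
For $\rho=0$, this is the average user-aware contrastive loss [1, Eq. (3)], up to a term that does not depend on the embeddings.

As in [6, 7, 8], the embeddings are free variables, and so is $c$. Let $\mathcal L^*$ be the minimum of (1). For $\gamma\in[0,1]$, we call $(X,c)$ **$\gamma$-optimal** if $\mathcal L(X,c)\le(1+\gamma)\mathcal L^*$.

The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $R$ and $\rho$. The same convention applies to $O(\cdot)$ and to the positive constants $C,c_0,\delta_0$.

### 3.2 Overview of the Mechanism

Two quantities govern the optimal loss:
$$
\Phi=\frac{\big(\operatorname{Av}_i\tau_i^{-1/2}\big)^2}{2d},\qquad \Psi=\frac{\operatorname{Av}_i\tau_i^{-1}}{2d}.
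$$
Both lie in $[\beta/(2Rd),\beta/(2d)]$. Moreover $\Phi\le\Psi$, with equality only if all temperatures agree.

The following calculation is only a heuristic. Take $\rho=0$ and centered embeddings, and expand (1) to second order. The loss is about $\frac12\operatorname{Av}_{i,k}\beta_it_{ik}^2$, which is about $\Psi$ for uniform embeddings. Since $t_{ik}$ is symmetric, this expression equals
$$
\tfrac12\big\|\operatorname{Av}_i\sqrt{\beta_i}\,x_ix_i^\top\big\|_F^2+\tfrac14\operatorname{Av}_{i,k}\big(\sqrt{\beta_i}-\sqrt{\beta_k}\big)^2t_{ik}^2 .
$$
The first term is at least $\Phi$, with equality when the matrix is a multiple of the identity. The second vanishes when users with different temperatures are orthogonal. Together, the two conditions force dimension shares proportional to $\sqrt{\beta_i}$.

This expansion cannot be assumed valid at a minimizer. The quantities $\beta_it_{ik}$ need not be small, and the odd-order terms are indefinite when temperatures differ. Theorem 2 shows that the prediction is in fact false at low temperatures.

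### 3.3 The Warm Regime

THEOREM 1. *Let $\delta=\dfrac1{\tau^2d}+\dfrac d{\tau n}$, and suppose $\delta\le\delta_0$. Then*
$$\mathcal L^*=(1-\rho)\,\Phi\,\big(1+O(\delta^{1/3})\big).$$
*Let $(X,c)$ be $\gamma$-optimal, and put $\varepsilon=\gamma+\delta^{1/3}$.*

*(a) There is a symmetric $d\times d$ matrix $M$ with spectrum in $[1,R]$ such that*
$$\operatorname{Av}_i\|Mx_i-\theta_ix_i\|^2\lesssim\varepsilon .$$

*(b) For this matrix and every $1$-Lipschitz function $\varphi:[1,R]\to\mathbb R$,*
$$\left|\frac{\operatorname{tr}\varphi(M)}d-\frac{\sum_i\tau_i^{-1/2}\varphi(\theta_i)}{\sum_i\tau_i^{-1/2}}\right|\lesssim\sqrt\varepsilon .$$

*(c) There is a set $G$ containing all but $O(\delta^{1/3}n)$ users such that*
$$\frac1{n^2}\sum_{i,k\in G}(\theta_i-\theta_k)^2t_{ik}^2\lesssim\frac\varepsilon d .$$

COROLLARY 1. *In the setting of Theorem 1, suppose the users form $K$ groups. Group $a$ has proportion $p_a$ and temperature $\tau_{(a)}$, and these temperatures differ pairwise by at least $\Delta\tau$, where $\Delta>0$. Let $a(i)$ be the group of user $i$. Then there is an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_K$ with*
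$$
\operatorname{Av}_i\operatorname{dist}(x_i,V_{a(i)})^2\le C_\Delta\,\varepsilon,
\qquad
\left|\frac{\dim V_a}d-\frac{p_a\tau_{(a)}^{-1/2}}{\sum_bp_b\tau_{(b)}^{-1/2}}\right|\le C_\Delta\sqrt\varepsilon ,
$$
*where $C_\Delta$ depends only on $R,\rho,\Delta$.*

Remark 1. The loss contains no group labels and no attraction between distinct users. The separation is caused by the temperatures alone. The temperatures may tend to zero as $d$ grows, and polynomially many users suffice.

### 3.4 The Cold Regime

THEOREM 2. *Let $\delta'=\tau^2d+\dfrac1{\tau d}$, and suppose $\delta'\le\delta_0$ and $n\ge e^{2/\tau}$. Then*
$$\mathcal L^*=(1-\rho)\,\Psi\,\big(1+O(\sqrt{\delta'})\big).$$
*If $(X,c)$ is $\gamma$-optimal, then every symmetric matrix $M$ with $\|M\|_{\rm op}\le1$ satisfies*
$$\operatorname{Av}_i\Big|x_i^\top Mx_i-\frac{\operatorname{tr}M}d\Big|\lesssim\big(\gamma+\sqrt{\delta'}\big)^{1/2}.$$

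Remark 2. Theorem 1(a) gives a matrix of norm at most $R$ with $x_i^\top Mx_i\approx\theta_i$. Under Theorem 2, every such matrix gives nearly the same value on most users. So if the variance of the $\theta_i$ stays bounded away from zero, both the optimal value and the eigenvector structure of Theorem 1 fail in the cold regime. In this sense the scale $d^{-1/2}$ is sharp.

### 3.5 Reweighting in Arbitrary Dimension

One might try to restore a common distribution by changing the weights of the anchors or the sampling of the negatives. Consider $K$ groups with embedding distributions $\mu_a$ on $\mathbb S^{d-1}$ and arbitrary temperatures $\tau_{(a)}>0$. Take anchor weights $w_a>0$ and sampling probabilities $q_a>0$ with $\sum_aq_a=1$. The unmasked population loss is
$$
\mathcal P(\mu_1,\dots,\mu_K)=\sum_aw_a\int\log\Big(\sum_bq_b\int e^{\langle x,y\rangle/\tau_{(a)}}d\mu_b(y)\Big)d\mu_a(x).
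$$
UCLR corresponds to $w_a=p_a\tau_{(a)}$ and $q_a=p_a$. Let $\sigma$ be the uniform distribution on the sphere.

THEOREM 3. *Let $d\ge2$, and suppose the temperatures are not all equal. For every choice of the weights, there are a spherical harmonic $Y$ of degree one or two and real numbers $u_1,\dots,u_K$ such that, for all sufficiently small $s\ne0$,*
$$
\mathcal P\big((1+su_1Y)\sigma,\dots,(1+su_KY)\sigma\big)<\mathcal P(\sigma,\dots,\sigma)=\min_\mu\mathcal P(\mu,\dots,\mu).
$$
*In particular, no minimizer gives all groups the same distribution.*

## 4 DISCUSSION

We interpret the theorems through three research questions (RQs).

- **RQ1**: Do individualized temperatures make embeddings more equal?
- **RQ2**: Do the results apply when temperatures are learned?
- **RQ3**: What remains outside the analysis?

### 4.1 Equality of Embeddings (RQ1)

In the warm regime, low-temperature users gain dimensions but lose overlap with the other users. Suppose half of the users have temperature $\tau$ and half have $9\tau$. Corollary 1 gives the colder half three quarters of the dimensions and the warmer half the remaining quarter. The optimal loss is $\Phi/\Psi=4/5$ of the value for uniform embeddings, to leading order.

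Independent uniform vectors have mean squared cosine $1/d$. By Theorem 1(c), the mean squared cosine between the two halves is $o(1/d)$ as $\varepsilon\to0$, after removing a vanishing fraction of users. If temperature tracks activity, the contrastive term thus pushes active and inactive users into subspaces with almost nothing in common. It also makes activity readable from the quadratic form $x_i^\top Mx_i$.

### 4.2 Learned Temperatures (RQ2)

Our theorems apply to any temperature profile in the stated ranges, however it was obtained, provided the embeddings are near-optimal for that profile. We prescribe the profile because the unregularized loss does not select an interior one. The derivative of $\tau_i\log\sum_ke^{h_k/\tau_i}$ in $\tau_i$ is the entropy of the softmax weights, which is nonnegative. With an average in place of the sum, it is minus a Kullback–Leibler divergence, which is nonpositive. In either case one end of the allowed interval is optimal for all users. Qiu et al. [2] avoid this with a penalty on $\tau_i$.

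### 4.3 Scope (RQ3)

The results describe the latent codes favored by the contrastive term. They do not model a limited encoder, the reconstruction and ranking losses, or training dynamics, and we report no experiments. The constants are not optimized. For the loss (1), we leave open the window $\tau\asymp d^{-1/2}$, the range $\tau\lesssim d^{-1}$, and the cold regime with few users. Theorem 2 concerns bounded quadratic probes and does not exclude finer dependence on temperature.

## 5 CONCLUSION

This paper determines how prescribed individual temperatures of bounded ratio shape free contrastive embeddings, given enough users. Well above the scale $d^{-1/2}$, near-optimal embeddings separate by temperature, with dimension shares proportional to $\tau_i^{-1/2}$. Between $d^{-1}$ and $d^{-1/2}$, this subspace structure vanishes. In the unmasked population loss, unequal temperatures rule out a common optimal distribution in every dimension $d\ge2$, however anchors and negatives are weighted.

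## A GEOMETRIC ANALYSIS

### A.1 Notation

Let $F(X)=\operatorname{Av}_i\tau_i\log Z_i$ be the unmasked loss. Concavity of the logarithm in (1) gives
$$\mathcal L(X,c)\ge(1-\rho)F(X).\tag{2}$$
Put $\omega(z)=e^z-1-z\ge0$, and let $\|\cdot\|_*$ denote the nuclear norm. For $y$ uniform on $\mathbb S^{k-1}$, define
$$
\kappa_k(b)=\mathbb E\,e^{by_1}=\sum_{j\ge0}\frac{(b^2/2)^j}{j!\,k(k+2)\cdots(k+2j-2)} .\tag{3}
$$
For a probability measure $\mu$ on $\mathbb S^{d-1}$, define
$$U_b(\mu)=\int\log\Big(\int e^{b\langle x,y\rangle}d\mu(y)\Big)d\mu(x).$$

### A.2 Technical Lemmas

The following lemmas are proved in Appendix A.7. Lemma 1 is a standard type of Bessel function estimate; see [17].

LEMMA 1. *For $k\ge1$ and $b\ge0$,*
$$\frac{b^2}{2k}-\frac{b^4}{4k^3}\le\log\kappa_k(b)\le\frac{b^2}{2k}.$$

LEMMA 2. *Let $b_1,b_2>0$ with $b_1/b_2\in[1/R,R]$. For every real $t$,*
$$
\frac12\Big(\frac{\omega(b_1t)}{b_1}+\frac{\omega(b_2t)}{b_2}\Big)\ge\frac{\sqrt{b_1b_2}}2t^2+\frac{b_1b_2}6t^3+c_0\big(\sqrt{b_1}-\sqrt{b_2}\big)^2t^2 .
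$$

LEMMA 3. *Let $d\ge2$ and $b>0$, and let $\mu$ have second-moment matrix $\Sigma$. Then $U_b(\mu)\ge\log\kappa_d(b)$, and*
$$
U_b(\mu)\ge\frac{b^2}{2d}\Big(1+\frac19\big\|\Sigma-I/d\big\|_*^2\Big)-\frac{14b^4}{d^3}.
$$

LEMMA 4. *Let $h(z)=e^{-|z|}-1+|z|$. Every bounded mean-zero random variable $W$ satisfies $\mathbb E\,h(W)\le4\log\mathbb E\,e^W$.*

The function $h$ is even, convex and $1$-Lipschitz. It satisfies $h(z)\le\min\{\omega(z),|z|\}$ for all $z$, and $h(z)\ge z^2/3$ for $|z|\le1$.

### A.3 Proof of Theorem 1

Recall that $\delta=\beta^2/d+\beta d/n$ and $\beta\ge1$. Put $\eta=\delta^{1/3}$ and $\bar s=\operatorname{Av}_i\sqrt{\beta_i}$, so that $\Phi=\bar s^2/(2d)$. We take $\delta_0$ small throughout, which makes $d$ and $n/d$ large.

**Step 1: the upper bound.** Let $J=\lceil\sqrt d/\beta\rceil$. Then $1/J$, $J/d$ and $\beta^2J/d$ are all $O(\sqrt\delta)$.

Sort the users by temperature and cut them into $J$ consecutive blocks whose sizes differ by at most one. Block $j$ has proportion $p_j\in[1/(2J),2/J]$ and largest inverse temperature $b_j$. Let $s_+=\sum_jp_j\sqrt{b_j}$. A telescoping sum gives $0\le s_+-\bar s\le2\sqrt\beta/J$.

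Fix $c$, and choose mutually orthogonal subspaces of $c^\perp$ with dimensions
$$
d_j=\Big\lfloor\frac{(d-1)p_j\sqrt{b_j}}{s_+}\Big\rfloor\ge(1-C\sqrt\delta)\frac{d\,p_j\sqrt{b_j}}{s_+}\gtrsim\frac dJ .
$$
Draw the users of block $j$ independently and uniformly from the unit sphere of the $j$-th subspace. For a user $i$ in this block, Lemma 1 and $\beta_i^2/d_j\lesssim\sqrt\delta$ give
$$
\tau_i\,\mathbb E(Z_i-1)\le\tau_ip_j\big(e^{\beta_i^2/(2d_j)}-1\big)\le(1+C\sqrt\delta)\frac{p_jb_j}{2d_j}\le(1+C\sqrt\delta)\frac{\sqrt{b_j}\,s_+}{2d}.
$$
Since $\langle x_i,c\rangle=0$, we have $\mathcal L\le(1-\rho)\operatorname{Av}_i\tau_i(Z_i-1)$. Taking expectations yields
$$\mathcal L^*\le(1-\rho)(1+C\sqrt\delta)\,\Phi.\tag{4}$$

In Steps 2–4, $X$ is any configuration with $F(X)\le2\beta/d$. By (2) and (4), this includes every minimizer and every $\gamma$-optimal configuration.

**Step 2: the logarithm is nearly linear for most users.** Define
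$$
m=\operatorname{Av}_ix_i,\qquad a_i=\operatorname{Av}_{k\ne i}t_{ik},\qquad u_i=\beta_ia_i,\qquad\Lambda_i=\log Z_i-u_i .
$$
Jensen's inequality gives $\Lambda_i\ge0$. With $\bar a=\operatorname{Av}_ia_i$,
$$
F=\bar a+\operatorname{Av}_i\tau_i\Lambda_i,\qquad\bar a=\frac{n\|m\|^2-1}{n-1}\ge\|m\|^2-\frac1{n-1}.\tag{5}
$$
Since $1/(n-1)\le2\delta\beta/d$, it follows that
$$
\|m\|^2\lesssim\beta/d,\qquad\beta|\bar a|\lesssim\delta,\qquad\operatorname{Av}_i\Lambda_i\lesssim\delta .\tag{6}
$$

Next we show that most $u_i$ are small. Let $b=\beta/R$, so that $b\le\beta_i$. Applying Lemma 4 to $W=\beta_i(t_{ik}-a_i)$, with $k\ne i$ uniform, gives
$$\operatorname{Av}_{k\ne i}h\big(b(t_{ik}-a_i)\big)\le4\Lambda_i .$$
Average over $i$ and exchange the two averages. For fixed $k$, symmetry of $t_{ik}$ gives
$$\operatorname{Av}_{i\ne k}(t_{ik}-a_i)=\frac n{n-1}(a_k-\bar a).$$
Convexity of $h$ therefore yields $\operatorname{Av}_kh(b(a_k-\bar a))\le4\operatorname{Av}_i\Lambda_i$. By (6) and the Lipschitz property, $\operatorname{Av}_kh(ba_k)\lesssim\delta$.

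If $|u_k|>\eta$, then $h(ba_k)\ge\eta^2/(3R^2)$. Markov's inequality now shows that
$$G=\{i:\ \Lambda_i\le\eta,\ |u_i|\le\eta\}$$
omits a fraction $O(\delta/\eta^2)=O(\eta)$ of the users.

Let $v_i=\operatorname{Av}_{k\ne i}\omega(\beta_it_{ik})=Z_i-1-u_i$. For $i\in G$,
$$v_i=e^{u_i}(e^{\Lambda_i}-1)+\omega(u_i)\le e^{2\eta}\Lambda_i+u_i^2 .$$
Dropping the nonnegative terms with $i\notin G$ from (5), we obtain
$$
F\ge-\frac1{n-1}+e^{-2\eta}\,\frac1n\sum_{i\in G}\big(\tau_iv_i-\beta_ia_i^2\big).\tag{7}
$$

**Step 3: a positive definite minorant.** Set
$$
S=\frac1n\sum_{i\in G}\sqrt{\beta_i}\,x_ix_i^\top,\qquad D=\frac1{n^2}\sum_{i,k\in G}\big(\sqrt{\beta_i}-\sqrt{\beta_k}\big)^2t_{ik}^2 .
$$
Since $\omega\ge0$,
$$\frac1n\sum_{i\in G}\tau_iv_i\ge\frac1{n^2}\sum_{i,k\in G,\ i\ne k}\frac{\omega(\beta_it_{ik})}{\beta_i}.$$
Symmetrize in $i,k$ and apply Lemma 2. Restoring the diagonal terms of the resulting polynomial costs at most $(\beta/2+\beta^2/6)/n\le\delta\beta/d$. The full cubic sum is nonnegative, because
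$$\sum_{i,k\in G}\beta_i\beta_kt_{ik}^3=\Big\|\sum_{i\in G}\beta_ix_i^{\otimes3}\Big\|^2 .$$
Hence
$$\frac1n\sum_{i\in G}\tau_iv_i\ge\frac12\|S\|_F^2+c_0D-\frac{\delta\beta}d.\tag{8}$$

For the remaining term of (7), use $|a_i-\langle x_i,m\rangle|\le2/(n-1)$. This gives
$$
\frac1n\sum_{i\in G}\beta_ia_i^2\le2\sqrt\beta\,\|m\|^2\|S\|_F+\frac{8\beta}{(n-1)^2}\le\frac\eta2\|S\|_F^2+\frac{2\beta\|m\|^4}\eta+\frac{8\beta}{(n-1)^2}.
$$
By (6), $\beta\|m\|^4\lesssim\beta^3/d^2\le\delta\beta/d$. So the last two terms are $O(\eta\beta/d)$. Substitute this bound and (8) into (7). Using $|F|\lesssim\beta/d$, we find
$$\frac12\|S\|_F^2+c_0D\le F+\frac{C\eta\beta}d.\tag{9}$$

**Step 4: the optimal value and part (c).** Let $w_i=d\sqrt{\beta_i}/(n\bar s)$, which is of order $d/n$. Define
$$
A=\frac d{\bar s}S=\sum_{i\in G}w_ix_ix_i^\top,\qquad Q=\frac d{n^2}\sum_{i,k\in G}(\theta_i-\theta_k)^2t_{ik}^2 .
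$$
Since $\operatorname{tr}A\ge(1-C\eta)d$,
$$
\frac{\|S\|_F^2}{2\Phi}=\frac{\|A\|_F^2}d\ge1-C\eta+\frac{\|A-I\|_F^2}d .
$$
Also, $(\sqrt{\beta_i}-\sqrt{\beta_k})^2\ge\beta(\theta_i-\theta_k)^2/(4R^3)$, so $D/\Phi\gtrsim Q$. After decreasing $c_0$, inequality (9) becomes
$$\frac F\Phi\ge1+\frac{\|A-I\|_F^2}d+c_0Q-C\eta .$$
Together with (2) and (4), this proves the formula for $\mathcal L^*$. For a $\gamma$-optimal configuration, it gives
$$\|A-I\|_F^2/d+Q\lesssim\varepsilon,\tag{10}$$
which includes (c).

**Step 5: part (a).** Let $B=\sum_{i\in G}w_i\theta_ix_ix_i^\top$, so that $A\preceq B\preceq RA$. Define $M=A^{-1/2}BA^{-1/2}$ on the range of $A$, and $M=I$ on its kernel. The spectrum of $M$ lies in $[1,R]$.

For $i\in G$, put $z_i=A^{1/2}x_i$. Then
$$Mz_i-\theta_iz_i=\sum_{k\in G}w_k(\theta_k-\theta_i)\,t_{ik}\,A^{-1/2}x_k .$$
The matrix $T$ with columns $\sqrt{w_k}A^{-1/2}x_k$ has operator norm at most one, because $TT^\top$ is an orthogonal projection. Therefore
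$$
\frac1n\sum_{i\in G}\|Mz_i-\theta_iz_i\|^2\le\frac1n\sum_{i,k\in G}w_k(\theta_k-\theta_i)^2t_{ik}^2\lesssim Q .
$$
Since $\lambda(\sqrt\lambda-1)^2\le(\lambda-1)^2$ for $\lambda\ge0$, we also have
$$
\frac1n\sum_{i\in G}\|z_i-x_i\|^2\lesssim\frac1d\operatorname{tr}\big(A(A^{1/2}-I)^2\big)\le\frac{\|A-I\|_F^2}d .
$$
Now use (10) and $\|M-\theta_iI\|_{\rm op}\le R$. The users outside $G$ contribute $O(\eta)$, so (a) follows.

**Step 6: part (b).** We may assume $\varphi(1)=0$, so that $|\varphi|\le R$. By (10) and the Cauchy–Schwarz inequality,
$$
\frac{\operatorname{tr}\varphi(M)}d=\frac{\operatorname{tr}(\varphi(M)A)}d+O(\sqrt\varepsilon)=\sum_{i\in G}\frac{w_i}d\,x_i^\top\varphi(M)x_i+O(\sqrt\varepsilon).
$$
The spectral theorem gives $|x_i^\top\varphi(M)x_i-\varphi(\theta_i)|\le\|Mx_i-\theta_ix_i\|$. Finally, $w_i/d=\tau_i^{-1/2}/\sum_k\tau_k^{-1/2}$. Applying (a) and restoring the users outside $G$ proves (b). ∎

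### A.4 Proof of Corollary 1

Let $\theta_{(a)}=\tau_{(a)}/\tau$. Assign each vector of an orthonormal eigenbasis of $M$ to a group whose $\theta_{(a)}$ is nearest to its eigenvalue. Let $V_a$ be the span of the vectors assigned to group $a$.

Eigenvalues not assigned to $a$ are at distance at least $\Delta/2$ from $\theta_{(a)}$. Hence
$$\operatorname{dist}(x_i,V_{a(i)})\le\frac2\Delta\|Mx_i-\theta_ix_i\|,$$
and the first claim follows from Theorem 1(a).

Next apply Theorem 1(b) to $\varphi_a(\theta)=(\Delta/2-|\theta-\theta_{(a)}|)_+$. Since $\operatorname{tr}\varphi_a(M)\le\frac\Delta2\dim V_a$, the ratio $\dim V_a/d$ is at least its claimed value minus $C\sqrt\varepsilon/\Delta$. The ratios and the claimed values both sum to one, and $K\le1+R/\Delta$. The matching upper bounds follow. ∎

### A.5 Proof of Theorem 2

Recall that $\delta'=d/\beta^2+\beta/d$.

**Upper bound.** Fix $c$. Put $\alpha_i=\beta_i/(2(d-1))$ and $\alpha=\max_i\alpha_i$, so that $\alpha<1$. Take
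$$x_i=\alpha_ic+\sqrt{1-\alpha_i^2}\,y_i,$$
with the $y_i$ independent and uniform on the unit sphere of $c^\perp$. By Lemma 1, both $\mathbb EZ_i$ and $e^{\beta_i\langle x_i,c\rangle}$ are at most $e^{\beta_i(\alpha^2+\alpha_i)}$. Jensen's inequality then gives
$$
\mathcal L^*\le\mathbb E\mathcal L\le\alpha^2+(1-\rho)\operatorname{Av}_i\alpha_i\le(1-\rho)(1+C\delta')\Psi.\tag{11}
$$

**Lower bound.** Fix any $X$ and any symmetric $M$ with $\|M\|_{\rm op}\le1$. Put $f_i=x_i^\top Mx_i-\operatorname{tr}M/d$.

Divide $[\beta/R,\beta]$ into $J=\lceil1/\sqrt{\delta'}\rceil$ equal intervals. Group the users by the interval containing $\beta_i$ and by whether $f_i\ge0$. This produces at most $2J$ nonempty groups. Group $j$ has proportion $p_j$, empirical distribution $\mu_j$, second-moment matrix $\Sigma_j$, and smallest inverse temperature $b_j$.

Since $n\ge e^{2\beta}$ and $Z_i\ge e^{-\beta}$, every user $i$ in group $j$ satisfies
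$$
p_j\int e^{\beta_i\langle x_i,y\rangle}d\mu_j(y)\le\frac1n\sum_{k=1}^ne^{\beta_it_{ik}}\le Z_i+\frac{e^\beta}n\le2Z_i .
$$
The function $b\mapsto b^{-1}\log\int e^{b\langle x,y\rangle}d\mu_j(y)$ is nondecreasing, and $\sum_jp_j\log(2/p_j)\le\log(4J)$. Thus
$$F\ge\sum_jp_j\frac{U_{b_j}(\mu_j)}{b_j}-\frac R\beta\log(4J).$$
Apply Lemma 3, use $\sum_jp_jb_j\ge\operatorname{Av}_i\beta_i-\beta/J$, and divide by $\Psi$. We obtain
$$
\frac F\Psi\ge1+c_0\sum_jp_j\|\Sigma_j-I/d\|_*^2-C\Big(\frac1J+\frac{\beta^2}{d^2}+\frac d{\beta^2}\log(4J)\Big).
$$
The last bracket is $O(\sqrt{\delta'})$. Since $f_i$ has constant sign within each group,
$$
\operatorname{Av}_i|f_i|=\sum_jp_j\big|\operatorname{tr}\big(M(\Sigma_j-I/d)\big)\big|\le\Big(\sum_jp_j\|\Sigma_j-I/d\|_*^2\Big)^{1/2}.
$$
Therefore $F/\Psi\ge1+c_0(\operatorname{Av}_i|f_i|)^2-C\sqrt{\delta'}$. Combining this with (2) and (11) proves both claims. ∎

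### A.6 Proof of Theorem 3

Write $b_a=1/\tau_{(a)}$. By Lemma 3,
$$\mathcal P(\mu,\dots,\mu)=\sum_aw_aU_{b_a}(\mu)\ge\sum_aw_a\log\kappa_d(b_a)=\mathcal P(\sigma,\dots,\sigma).$$

Let $Y_1(x)=x_1$ and $Y_2(x)=x_1x_2$, where the subscripts on $x$ now denote coordinates. The series (3) gives $\kappa_k'(b)=b\,\kappa_{k+2}(b)/k$. Differentiating $\int e^{\langle\xi,y\rangle}d\sigma(y)=\kappa_d(\|\xi\|)$ in $\xi_1$, and then in $\xi_2$, yields
$$\int e^{b\langle x,y\rangle}Y_\ell(y)\,d\sigma(y)=\kappa_d(b)\,\lambda_\ell(b)\,Y_\ell(x),$$
where
$$\lambda_1(b)=\frac{b\,\kappa_{d+2}(b)}{d\,\kappa_d(b)},\qquad\lambda_2(b)=\frac{b^2\kappa_{d+4}(b)}{d(d+2)\,\kappa_d(b)}.$$
The ratio $\lambda_2/\lambda_1=(\log\kappa_{d+2})'$ is strictly increasing, because $\log\kappa_{d+2}$ is the cumulant generating function of a nonconstant variable.

The $b_a$ are not all equal, so the vectors $(w_a\lambda_1(b_a))_a$ and $(w_a\lambda_2(b_a))_a$ are not parallel. Hence, for some $\ell\in\{1,2\}$, the vector $(w_a\lambda_\ell(b_a))_a$ is not parallel to $q$. Choose $u$ with
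$$\sum_aq_au_a=1,\qquad\sum_aw_a\lambda_\ell(b_a)u_a=-1 .$$
Put $Y=Y_\ell$. For small $s$, each $(1+su_aY)\sigma$ is a probability measure. The change in $\mathcal P$ equals
$$
\sum_aw_a\int\log\big(1+s\lambda_\ell(b_a)Y\big)(1+su_aY)\,d\sigma=-s^2\Big(1+\frac12\sum_aw_a\lambda_\ell(b_a)^2\Big)\int Y^2d\sigma+O(s^3),
$$
where the remainder may depend on all the fixed parameters. This is negative for small $s\ne0$. ∎

### A.7 Proof of Technical Lemmas

**Proof of Lemma 1.** The series (3) satisfies $\kappa_k''+\frac{k-1}b\kappa_k'=\kappa_k$. So $g=(\log\kappa_k)'\ge0$ satisfies $g(0)=0$ and
$$(b^{k-1}g)'=b^{k-1}(1-g^2).$$
Integrating gives $g\le b/k$. Substituting this back gives $g\ge b/k-b^3/k^3$. One more integration proves both bounds. ∎

**Proof of Lemma 2.** Rescaling $t$ by $\sqrt{b_1b_2}$ reduces the claim to $b_1=r$ and $b_2=1/r$, with $r\in[R^{-1/2},R^{1/2}]$. Put $\lambda=r+1/r-2=(\sqrt{b_1}-\sqrt{b_2})^2$, and note that $1+\lambda\le2\sqrt R$.

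For $t\ge0$, use $\omega(z)\ge z^2/2+z^3/6$. The left-hand side is then at least $t^2/2+t^3/6+\lambda t^2/4$, as required.

For $t=-z<0$, define
$$\Gamma(z)=\frac12\Big(\frac{\omega(-rz)}r+r\,\omega(-z/r)\Big)-\frac{z^2}2+\frac{z^3}6 .$$
Then $\Gamma(0)=0$ and
$$2\Gamma'(z)=(1-z)^2-\big(e^{-rz}+e^{-z/r}-1\big).$$
The Cauchy–Schwarz inequality, applied to the power series, gives $(e^{rz}-1)(e^{z/r}-1)\ge(e^z-1)^2$. Hence
$$
\begin{aligned}
e^{-rz}+e^{-z/r}-1&=\big(1-(e^{rz}-1)(e^{z/r}-1)\big)e^{-(2+\lambda)z}\\
&\le(2e^{-z}-1)\,e^{-\lambda z}\le(1-z)^2e^{-\lambda z},
\end{aligned}
$$
where the last step uses $e^{-z}\le1-z+z^2/2$. Since $1-e^{-\lambda z}\ge\lambda z/(1+\lambda z)$, it follows that
$$2\Gamma'(z)\ge(1-z)^2(1-e^{-\lambda z})\ge\frac\lambda{2\sqrt R}\cdot\frac{z(1-z)^2}{1+z}.$$
The function
$$z\mapsto z^{-2}\int_0^z\frac{y(1-y)^2}{1+y}\,dy$$
is positive and continuous on $(0,\infty)$. It tends to $1/2$ at zero and to infinity at infinity, so it has a positive lower bound. Thus $\Gamma(z)\ge c_0\lambda z^2$. ∎

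**Proof of Lemma 3.** The first inequality is due to Wang and Isola [4]. We prove a version for subgroups of $O(d)$, which yields both inequalities. The rescaling of $\mu$ below is the Schur test, and it is related to the convexity argument for the Sinkhorn entropy in [18].

Let $\mathcal K(x,y)=e^{b\langle x,y\rangle}$ and $Z(x)=\int\mathcal K(x,y)\,d\mu(y)$, and put $d\nu=Z^{-1/2}d\mu$. The arithmetic–geometric mean inequality gives
$$\iint\mathcal K\,d\nu\,d\nu\le\iint\mathcal K(x,y)\,\frac{Z(x)^{-1}+Z(y)^{-1}}2\,d\mu\,d\mu=1 .$$

For a closed subgroup $H\subseteq O(d)$, let $\mathcal K^H(x,y)=\int_H\mathcal K(x,gy)\,dg$, with normalized Haar measure. The kernel $\mathcal K$ has the feature map $\phi(x)=\bigoplus_j\sqrt{b^j/j!}\,x^{\otimes j}$. The group $H$ acts orthogonally on the feature space, and averaging over $H$ is an orthogonal projection $\Pi$. Thus
$$\iint\mathcal K^Hd\nu\,d\nu=\Big\|\Pi\int\phi\,d\nu\Big\|^2\le\Big\|\int\phi\,d\nu\Big\|^2\le1 .$$
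Taking logarithms and applying Jensen's inequality under $\mu\otimes\mu$ gives
$$U_b(\mu)\ge\iint\log\mathcal K^H\,d\mu\,d\mu.\tag{12}$$
The choice $H=O(d)$ proves the first inequality.

For the second, let $k=\lfloor d/2\rfloor$, so that $\min\{k,d-k\}\ge d/3$. Let $V$ be spanned by $k$ leading eigenvectors of $\Sigma$, and take $H=O(V)\times O(V^\perp)$. Then
$$
\mathcal K^H(x,y)=\kappa_k\big(b\|P_Vx\|\|P_Vy\|\big)\,\kappa_{d-k}\big(b\|P_{V^\perp}x\|\|P_{V^\perp}y\|\big).
$$
Write $\operatorname{tr}(P_V\Sigma)=k/d+\zeta$. By (12) and Lemma 1,
$$
\begin{aligned}
U_b(\mu)&\ge\frac{b^2}2\Big(\frac{(k/d+\zeta)^2}k+\frac{(1-k/d-\zeta)^2}{d-k}\Big)-\frac{14b^4}{d^3}\\
&\ge\frac{b^2}{2d}(1+4\zeta^2)-\frac{14b^4}{d^3}.
\end{aligned}
$$
Consider the partial sums of the eigenvalues of $\Sigma-I/d$, in decreasing order. They form a concave sequence that vanishes at $0$ and $d$, has maximum $\frac12\|\Sigma-I/d\|_*$, and equals $\zeta$ at $k$. Concavity gives $\zeta\ge\frac16\|\Sigma-I/d\|_*$, which completes the proof. ∎

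**Proof of Lemma 4.** Let $\Lambda=\log\mathbb E\,e^W\ge0$. If $\Lambda\le1$, then
$$\mathbb E\,h(W)\le\mathbb E\,\omega(W)=e^\Lambda-1\le2\Lambda .$$
If $\Lambda>1$, then
$$\mathbb E\,h(W)\le\mathbb E|W|=2\,\mathbb E\,W_+\le2\,\mathbb E\log(1+e^W)\le2\log(1+e^\Lambda)\le4\Lambda .\qquad∎$$
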